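# Approximating a Ball by Counting Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheang and Barron proved that a ball of radius $R$ in $\mathbb R^d$ lies within Hausdorff distance $318R\sqrt{d(d+1)/T}$ of a set obtained by thresholding a linear combination of $2T$ indicators of half-spaces, provided $T$ is large. We prove this in a few lines by counting how many of the inequalities $\pm x_i\le\sqrt j$ a point violates. The construction is explicit, has all weights equal to one, works for every $T\ge d$, and has error at most $R\min\{1,d(d-1)/T\}$. Their bounds for volume, for ellipsoids and for nets with two hidden layers follow in sharper form.

## 1. INTRODUCTION

Polytopes are a costly way to approximate a ball in high dimensions. For fixed $d\ge2$, the best polytope with $T$ faces has Hausdorff error of order $T^{-2/(d-1)}$. See Dudley [4] for the upper bound, and Gruber and Kenderov [6] and Schneider and Wieacker [8] for the lower bound. Cheang and Barron [3] showed that one can do much better by allowing a point to miss some of the half-spaces. They considered sets of the form

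$$\mathcal N_{2T}=\Big\{x\in\mathbb R^d:\ \sum_{l=1}^{2T}c_l\,1_{\{a_l\cdot x\ge b_l\}}\ge k\Big\},\tag{1}$$

which are the level sets of perceptron nets with one hidden layer. Their main result [3, Theorem 1] provides, for the ball $B_R$ of radius $R$, such a set with Hausdorff error

$$\delta^H(B_R,\mathcal N_{2T})\le 318R\sqrt{\frac{d(d+1)}T}\tag{2}$$

whenever $68\sqrt{d(d+1)/T}\le\frac12(e^{-1/4}-e^{-1/2})$. This condition forces $T>6\cdot10^5\,d(d+1)$.

The proof in [3] represents the Gaussian function as an integral over half-spaces, samples from the integral, bounds the sampling error by empirical process theory, and passes to level sets. Artstein-Avidan, Friedland, and Milman [1] used random inequalities and Chernoff-type estimates to reach accuracy $\varepsilon$ for the unit ball with $Cd\log(1/\varepsilon)/\varepsilon^2$ inequalities. For fixed $\varepsilon$, their dependence on $d$ is better than that of [3] and of the present paper.

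The closest earlier argument is due to Eldan and Shamir [5, Lemma 10], and was applied to balls by Safran and Shamir [7, Section 3]. They truncate each $x_i^2$, apply a univariate approximation theorem for Lipschitz functions, add the errors over the coordinates, and feed the sum to another layer. Their conclusions concern Lipschitz radial functions and mean squared error, but the method can also be made to yield Hausdorff bounds. We take from them the idea of treating $|x|^2$ one coordinate at a time. What we add is the observation that with unit steps at $\pm\sqrt1,\pm\sqrt2,\dots$, the net simply counts the integers below each $x_i^2$. No approximation theorem or Lipschitz estimate is then needed, and there are no weights to choose.

For an example in the plane, take the eight inequalities $\pm x_i\le1$ and $\pm x_i\le\sqrt2$, $i=1,2$. The points that satisfy at least seven of them form a cross. Its four inner corners lie on the circle of radius $\sqrt2$, and its eight outer corners lie on the circle of radius $\sqrt3$. If we continue up to $\sqrt m$ and allow $m-1$ violations, we get a staircase region between the circles of radii $\sqrt m$ and $\sqrt{m+1}$.

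In $\mathbb R^d$ the same rule gives, for every $T\ge d$, a set of the form (1) with

$$\delta^H(B_R,\mathcal N_{2T})\le R\,\varepsilon_T,\qquad \varepsilon_T:=\min\Big\{1,\frac{d(d-1)}T\Big\}\le\sqrt{\frac{d(d-1)}T}.\tag{3}$$

This contains (2), with the constant $1$ in place of $318$. Our net differs from the one in [3], and the Gaussian function plays no part. The whole proof consists of Lemma 1 and the rescaling in Section 3. The later sections give consequences and refinements.

## 2. SOME NOTATION AND THE COUNTING FUNCTION

Write $|x|$ for the Euclidean norm and $B_R=\{x\in\mathbb R^d:|x|\le R\}$. Fix an integer $m\ge1$ and consider the $2dm$ inequalities

$$x_i\le\sqrt j,\qquad -x_i\le\sqrt j\qquad(1\le i\le d,\ \ 1\le j\le m).\tag{4}$$

For given $i$ and $j$, exactly one of the two is violated if $j<x_i^2$, and neither is violated otherwise. The number of violations at $x$ is therefore

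$$n(x)=n_1+\dots+n_d,\qquad n_i=\#\{j\in\{1,\dots,m\}:\ j<x_i^2\}.$$

**LEMMA 1.** *The set $\mathcal N=\{x\in\mathbb R^d:n(x)<m\}$ satisfies*

$$B_{\sqrt m}\subset\mathcal N\subset B_{\sqrt{m+d-1}}.\tag{5}$$

*Proof.* The integers counted by $n_i$ are $1,\dots,n_i$, so $n_i<x_i^2$ unless both are zero. Thus $n(x)<|x|^2$ for $x\ne0$, while $n(0)=0$. This gives the first inclusion.

If $n(x)<m$, then each $n_i+1$ is at most $m$ and is not counted, so $x_i^2\le n_i+1$. Summing over $i$ gives $|x|^2\le n(x)+d\le m+d-1$. ∎

## 3. THE HAUSDORFF DISTANCE TO THE BALL

The Hausdorff distance $\delta^H(F,G)$ is the infimum of those $\delta$ for which every point of either set is within $\delta$ of the other set.

**THEOREM 1.** *Let $T\ge d\ge1$ be integers and let $R>0$. There are a set $\mathcal N_{2T}$ of the form* (1)*, with all $c_l=1$, and a number $r\in(0,1]$ such that*

$$B_{rR}\subset\mathcal N_{2T}\subset B_R\qquad\text{and}\qquad 1-r\le\varepsilon_T.\tag{6}$$

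*In particular,*

$$\delta^H(B_R,\mathcal N_{2T})\le R\,\varepsilon_T\le R\sqrt{\frac{d(d-1)}T}.$$

*Proof.* Let $m=\lfloor T/d\rfloor$. Dilations preserve the form (1), so we may assume $R=\sqrt{m+d-1}$. Extend the list (4) to exactly $2T$ inequalities by adding any that hold throughout $B_R$. Since $\mathcal N\subset B_R$, the set of points with fewer than $m$ violations is still $\mathcal N$. Hence $\mathcal N$ has the form (1), with $c_l=1$ and $k=2T-m+1$.

By Lemma 1, the inclusions in (6) hold with $r^2=m/(m+d-1)$. Since $T\le dm+d-1\le d(m+d-1)$,

$$1-r\le1-r^2=\frac{d-1}{m+d-1}\le\frac{d(d-1)}T.$$

Also $1-r\le1$, so $1-r\le\varepsilon_T$. Finally, $\mathcal N\subset B_R$, and each $x\in B_R$ is within $(1-r)R$ of the point $rx\in\mathcal N$. ∎

Because the weights are all one, Theorem 1 also covers the unweighted variant discussed in [3, Section 6].

## 4. A VOLUME BOUND

Let $\mu$ denote Lebesgue measure. By (6), the symmetric difference of $B_R$ and $\mathcal N_{2T}$ lies in $B_R\setminus B_{rR}$. This shell occupies the fraction $1-r^d\le d(1-r)$ of the ball, which proves the following sharpening of [3, Theorem 2].

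**THEOREM 2.** *The set in Theorem* 1 *satisfies*

$$\frac{\mu(B_R\,\triangle\,\mathcal N_{2T})}{\mu(B_R)}\le d\,\varepsilon_T\le\frac{d^2(d-1)}T.\tag{7}$$

## 5. APPROXIMATION OF ELLIPSOIDS

Write an ellipsoid as $E=z+AB_1$ with $A$ invertible, so that the operator norm $\|A\|$ is the length of its longest semi-axis. Put $E_{2T}=z+A\mathcal N_{2T}$, where $\mathcal N_{2T}$ is the set of Theorem 1 for the unit ball. Invertible affine maps carry half-spaces to half-spaces, so $E_{2T}$ again has the form (1). The next result sharpens [3, Theorem 3 and Corollary 1].

**THEOREM 3.** *For $T\ge d$ we have $E_{2T}\subset E$, and*

$$\delta^H(E,E_{2T})\le\|A\|\,\varepsilon_T,\qquad \mu(E\setminus E_{2T})\le d\,\varepsilon_T\,\mu(E).\tag{8}$$

*Proof.* The map $x\mapsto z+Ax$ preserves inclusions and ratios of volumes, and it multiplies distances by at most $\|A\|$. Apply Theorems 1 and 2. ∎

## 6. REMARKS

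*The range of $T$.* The hypothesis $T\ge d$ cannot be relaxed by more than a factor of two. If $2T<d$, some nonzero vector is orthogonal to every $a_l$, and the set (1) is empty or unbounded.

*The rate in $T$.* For $d\ge3$, the order $1/T$ in (6) is best possible: if a set of the form (1) lies between $B_r$ and $B_1$, where $0<r\le1$, then $1-r\ge1/T$.

To see this, intersect with a three-dimensional subspace and let $u$ be a unit vector in it. Along the ray $\{su:s>0\}$, one of the indicators in (1) must jump at some $s\in[r,1]$. The plane bounding that half-space misses the origin, since otherwise the indicator would be constant on the ray. Write the plane as $a\cdot x=b$ with $|a|=1$ and $b>0$. Then

$$b\le a\cdot u\le\min\{1,b/r\}.$$

This interval has length at most $1-r$. By Archimedes' theorem on spherical zones, each plane therefore accounts for at most the fraction $(1-r)/2$ of the directions $u$. There are at most $2T$ planes, so $T(1-r)\ge1$.

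*The dependence on $d$.* Unequal weights reduce $d(d-1)$ to $2d\log(d+1)$ by the same argument. We use the levels of the classical logarithmic quantizer (Smith [9]). With $m=\lfloor T/d\rfloor\ge1$, put

$$q=(d+1)^{1/m},\qquad t_j=\frac{q^j-1}d\quad(0\le j\le m),$$

so that $t_0=0$, $t_m=1$ and $t_{j+1}=qt_j+(q-1)/d$. For $1\le j\le m$, give the inequalities $\pm x_i\le\sqrt{t_j}$ the weight $t_j-t_{j-1}$. If $x_i$ violates $n_i$ of them, their total weight is $t_{n_i}$. Let $\mathcal N'=\{x:\sum_i t_{n_i}<1\}$. The sum takes finitely many values, so $\mathcal N'$ has the form (1), with zero weights for any unused terms.

As in Lemma 1, $t_{n_i}<x_i^2$ unless both vanish, so $B_1\subset\mathcal N'$. If $x\in\mathcal N'$, then every $n_i$ is less than $m$, and

$$|x|^2\le\sum_i t_{n_i+1}=q\sum_i t_{n_i}+q-1<2q-1\le q^2.$$

Thus $B_1\subset\mathcal N'\subset B_q$. Since $1-1/q\le\log q$ and $m\ge T/(2d)$,

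$$\delta^H\Big(B_R,\frac Rq\,\mathcal N'\Big)\le\frac{2Rd\log(d+1)}T.\tag{9}$$

## 7. CONSEQUENCES FOR TWO LAYER NETS

Let $P$ be the uniform probability measure on a set $\mathcal S\subset\mathbb R^d$ of finite positive volume, and let $\|\cdot\|_p$ be the norm of $L_p(P)$. Let $\mathcal E$ be the class of ellipsoids of volume at most $\mu(\mathcal S)$. A function $f$ has *variation at most $V$* with respect to $\mathcal E$ if it lies in the $L_2(P)$ closure of the convex hull of $\{\pm V1_E:E\in\mathcal E\}$.

The following result sharpens [3, Theorem 4], replacing $T_2^{-1/4}$ by $T_2^{-1/2}$ in the $L_2$ bound. The deduction is the one used there, based on Maurey's sampling argument (see Barron [2]). Only the approximation of the ellipsoids has changed.

**THEOREM 4.** *Suppose $f$ has variation at most $V>0$ with respect to $\mathcal E$, and let $T_1\ge1$ and $T_2\ge d$. There is a linear combination $g$ of the indicators of $T_1$ sets of the form* (1)*, each built from $2T_2$ half-spaces, such that*

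$$\|f-g\|_p\le\frac V{\sqrt{T_1}}+V\Big(\frac{d^3}{T_2}\Big)^{1/p},\qquad p=1,2.\tag{10}$$

*Proof.* Given $\eta>0$, choose a finite convex combination $h$ of the functions $\pm V1_E$ with $\|f-h\|_2\le\eta$. Draw $T_1$ of these functions independently, using the coefficients of $h$ as probabilities. Their average $\bar h$ has mean $h$, and by independence the expectation of $\|\bar h-h\|_2^2$ is at most $V^2/T_1$. Fix a draw with $\|\bar h-h\|_2\le V/\sqrt{T_1}$.

Form $g$ by replacing each ellipsoid $E$ in $\bar h$ with $E_{2T_2}$. By (8) and $\mu(E)\le\mu(\mathcal S)$, we have $\|1_E-1_{E_{2T_2}}\|_p^p\le d^2(d-1)/T_2$. Since $\|\cdot\|_1\le\|\cdot\|_2$, the triangle inequality gives

$$\|f-g\|_p\le\eta+\frac V{\sqrt{T_1}}+V\Big(\frac{d^2(d-1)}{T_2}\Big)^{1/p},\qquad p=1,2.$$

As $d^2(d-1)<d^3$, this implies (10) when $\eta$ is small enough. ∎
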